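# Stability Before Instability: How Much a Stable Learning Algorithm Can Be Tuned on Its Own Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that run a stable first stage and then fit further parameters to the same $n$ examples by an arbitrary rule. The loss is bounded and Lipschitz in the output of the first stage. If that stage has uniform stability $\beta$ and the second chooses among $e^d$ values, the optimal tail bound for stable algorithms gives a risk deviance of order $\sqrt{d/n}+\beta d$. We prove that for outputs in $\mathbb R$ or in a Hilbert space the worst case is of order $\min\{1,\sqrt{d/n}+\beta\sqrt d\}$, up to logarithmic factors. The upper bound needs only mean square stability, and $d$ may be replaced by a mutual information. For other outputs the answer depends on geometry. In $\ell_p$, $1\le p\le2$, the worst case deviance vanishes exactly when $d/n\to0$ and $d\beta^p\to0$. In every nonzero Banach space the critical exponent of $d$, as a power of $1/\beta$, is the supremum of the Rademacher types of the space.

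## 1 Introduction

Hush, Scovel and Steinwart (2003) analyze unstable learning algorithms by splitting the hypothesis into a stable and an unstable component. They apply the tail bound of Bousquet and Elisseeff (2002) at each point of a cover of the unstable component and add the probabilities. For support vector machines they consider two ways to choose the offset by training error. One retrains the weight vector for every candidate offset. The other trains it once and fits the offset afterwards. In their bounds the second way gains only a smaller covering number.

Behind this lies a general question: how large an unstable component can a stable algorithm carry? Let $\beta$ be the stability and $d$ the logarithm of the size of the cover. The original argument gives a deviance of order $(n^{-1/2}+\beta\sqrt n)\sqrt d$. The tail bound has since been improved by Feldman and Vondrák (2019), Bousquet, Klochkov and Zhivotovskiy (2020), and Nguyen-Cung and Nguyen (2026a). With the last of these the argument gives

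$$\sqrt{d/n}+\beta d. \tag{1}$$

That tail bound is optimal (Dewasurendra, 2026; Nguyen-Cung & Nguyen, 2026b), so this route stops at $d\approx1/\beta$.

We show that the order of fitting changes the answer. When the stable component may depend on the unstable one, (1) is the truth. When it is computed first and is real or Hilbert space valued, the worst case deviance for bounded Lipschitz losses is

$$\sqrt{d/n}+\beta\sqrt d, \tag{2}$$

up to logarithmic factors and truncation at 1. The tolerated size of the unstable component is therefore squared. For example, at $\beta=n^{-1/3}$ it grows from $n^{1/3}$ to $n^{2/3}$. The upper bound in expectation requires only mean square stability, which supplies no exponential tail to put into a union bound.

The square comes from the geometry of the space in which stability is measured. In a nonzero Banach space the critical size is $d=\beta^{-p}$ at the level of exponents, where $p$ is the supremum of the Rademacher types of the space. Among all metric spaces, the exponent 1 given by (1) is correct precisely for those that contain all Hamming cubes with bounded distortion.

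Foster et al. (2019) and Tuci et al. (2025) study stable sample dependent hypothesis sets, and the former treat learned representations as an application. Theorem 4.1 below, with $p=1$, shows that no bound using only the stability and the cardinality of such a set can improve on (1). Liu, Lugosi, Neu and Tao (2017) use martingale type to show that a stable output concentrates near its mean. In our setting that approach costs $\beta\sqrt n$ and so needs $\beta=o(n^{-1/2})$. With a constant first stage our bound reduces to the information bounds of Russo and Zou (2016), Xu and Raginsky (2017), and Steinke and Zakynthinou (2020).

Section 2 defines two-stage algorithms and proves the main inequality. Section 3 derives uniform and high probability bounds and applies them to classification. Section 4 gives two lower bounds. Section 5 determines the critical exponent and states the gaps that remain. We assume measurability and the attainment of suprema throughout. Logarithms are natural unless marked, and $c$ denotes positive absolute constants.

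## 2 Two-stage learning algorithms

Let $\mathcal P$ be a probability measure on $Z$ and let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. Let $(\mathcal M,\rho)$ be a metric space and $\mathcal U$ a set.

**Definition 2.1.** A *two-stage algorithm* has a first stage that maps $S$ to a function $\Phi_S:Z\to\mathcal M$, and a second stage that maps $S$, possibly at random, to an element $U\in\mathcal U$. Its loss $l:\mathcal U\times\mathcal M\times Z\to[0,1]$ satisfies
$$|l(u,t,z)-l(u,t',z)|\le\rho(t,t').$$

The value $\Phi_S(z)$ may be a prediction, a learned feature vector, or a parameter vector that does not depend on $z$. Other Lipschitz constants are absorbed by rescaling $\rho$. The risk, empirical risk and deviance are
$$R(u)=E_z\,l(u,\Phi_S(z),z),\qquad R_{emp}(u)=\frac1n\sum_i l(u,\Phi_S(z_i),z_i),\qquad \Delta(u)=R(u)-R_{emp}(u).$$

**Definition 2.2.** Let $(z_1',\dots,z_n')$ be an independent sample, and let $S^j$ be $S$ with $z_j$ replaced by $z_j'$. The first stage has *mean square stability* $\beta>0$ if
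$$E\rho\big(\Phi_S(z),\Phi_{S^j}(z)\big)^2\le\beta^2$$
for all $i,j$ and for both $z=z_i$ and $z=z_i'$. It has *uniform stability* $\beta$ if this distance is at most $\beta$ for all samples, replacements and points $z$.

For parameter vectors, mean square stability is essentially the notion used for stochastic gradient descent by Lei and Ying (2020).

We use the following notion of Bourgain, Milman and Wolfson (1986).

**Definition 2.3.** For $1\le p\le2$, the space $\mathcal M$ has *metric type $p$ with constant $T$* if for every $k$ and every $F:\{-1,1\}^k\to\mathcal M$,
$$E\rho\big(F(\tau),F(-\tau)\big)^2\le T^2k^{2/p-1}\sum_{j=1}^kE\rho\big(F(\tau),F(\tau^{\oplus j})\big)^2 .$$
Here $\tau$ is uniform and $\tau^{\oplus j}$ is $\tau$ with its $j$-th sign reversed.

Every metric space has metric type 1 by the triangle inequality. Every Hilbert space, including $\mathbb R$, has metric type 2 with $T=1$ (Enflo, 1969).

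We measure the second stage as in Steinke and Zakynthinou (2020). Let $\tilde Z=(z_{i,s})_{i\le n,\,s=\pm1}$ consist of $2n$ independent examples, and put $S_\tau=(z_{i,\tau_i})_{i\le n}$. Train on $S=S_\sigma$, where $\sigma$ is a uniform sign vector independent of $\tilde Z$, and define
$$I=I(U;\sigma\mid\tilde Z)\le\min\{I(U;S),\ \log|\mathcal U|\}.$$

Our main tool is a lemma about sign vectors. It combines dyadic blocks, as in Feldman and Vondrák (2019) and Bousquet et al. (2020), with information about single examples, as in Bu, Zou and Veeravalli (2020) and Harutyunyan et al. (2021).

**Lemma 2.1.** *Let $\sigma\in\{-1,1\}^n$ and $W$ have any joint distribution, and put $D=n\log2-H(\sigma\mid W)$. Let $v_i(W,\tau)\in[-1,1]$. Take a uniform permutation $\omega$ and a uniform sign vector $\sigma'$, independent of each other and of $(\sigma,W)$. Let $\sigma^m$ agree with $\sigma'$ at $\omega(1),\dots,\omega(m)$ and with $\sigma$ elsewhere, and put $V_m=v_{\omega(1)}(W,\sigma^m)$. Suppose that a nondecreasing function $r\ge0$ satisfies*
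$$E(V_m-V_{m'})^2\le r(m'-m)^2,\qquad 0\le m<m'\le n .$$
*For integers $1\le a\le b\le n$, put $m_k=\min\{2^ka,b\}$ and let $L$ be the first index with $m_L=b$. Then*
$$\Big|E\,\frac1n\sum_i\sigma_iv_i(W,\sigma)\Big|\le r(a)+\sqrt{\frac{2D}{b}}+2\Big(D\sum_{k<L}\frac{r(m_k)^2}{m_k}\Big)^{1/2}. \tag{3}$$

*Proof.* For $1\le m\le n$ let $\mathcal G_m$ be generated by $W,\omega,\sigma'$ and $\sigma_{\omega(m+1)},\dots,\sigma_{\omega(n)}$. Define
$$J_m=\log2-H(\sigma_{\omega(1)}\mid\mathcal G_m),\qquad s_m=E(\sigma_{\omega(1)}\mid\mathcal G_m).$$
The $J_m$ are nonnegative and nonincreasing, and Pinsker's inequality gives $Es_m^2\le2J_m$.

Exchanging positions $1$ and $m$ of $\omega$ shows that $J_m=\log2-H(\sigma_{\omega(m)}\mid\mathcal G_m)$. The chain rule therefore gives $\sum_mJ_m=D$. By monotonicity, $aJ_a\le\sum_{m\le a}J_m$, and for $1\le k<L$ we have $\frac12m_kJ_{m_k}\le\sum_{m_{k-1}<m\le m_k}J_m$. Hence
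$$\sum_{k<L}m_kJ_{m_k}\le2D,\qquad\text{and likewise}\qquad J_b\le D/b. \tag{4}$$

The left side of (3) is $|E\sigma_{\omega(1)}V_0|$. Write
$$V_0=(V_0-V_a)+\sum_{k<L}(V_{m_k}-V_{m_{k+1}})+V_b .$$
The first term contributes at most $r(a)$. For $m'\ge m\ge1$ the variable $V_{m'}$ is $\mathcal G_m$-measurable. Therefore
$$|E\sigma_{\omega(1)}V_b|=|Es_bV_b|\le\sqrt{2J_b}$$
and
$$|E\sigma_{\omega(1)}(V_{m_k}-V_{m_{k+1}})|=|Es_{m_k}(V_{m_k}-V_{m_{k+1}})|\le\sqrt{2m_kJ_{m_k}}\;\frac{r(m_k)}{\sqrt{m_k}} .$$
Sum over $k$ and apply the Cauchy–Schwarz inequality and (4). ♦

**Theorem 2.1.** *Suppose that $\mathcal M$ has metric type $p$ with constant $T$ and that the first stage has mean square stability $\beta$. If $p=2$, then with $x=T\beta\sqrt{1+I}$,*
$$|E\Delta(U)|\le c\Big(\sqrt{I/n}+x\sqrt{1+\log_+\min\{n,1/x\}}\Big). \tag{5}$$
*If $1\le p<2$, then with a constant $c_p$ depending only on $p$,*
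$$|E\Delta(U)|\le c_p\Big(\sqrt{I/n}+\sqrt{(1+I)(T\beta)^p}\Big). \tag{6}$$

*Proof.* Take $W=(\tilde Z,U)$, so that $D=I$, and
$$v_i(W,\tau)=l\big(U,\Phi_{S_\tau}(z_{i,-1}),z_{i,-1}\big)-l\big(U,\Phi_{S_\tau}(z_{i,1}),z_{i,1}\big). \tag{7}$$
Then $\sigma_iv_i(W,\sigma)$ is the loss at the unused example of the $i$-th pair minus the loss at the training example. Since $S_{-\sigma}$ is independent of $(S,U)$, the left side of (3) equals $|E\Delta(U)|$.

With $i=\omega(1)$, the Lipschitz condition gives
$$|V_m-V_{m'}|\le\sum_{s=\pm1}\rho\big(\Phi_{S_{\sigma^m}}(z_{i,s}),\Phi_{S_{\sigma^{m'}}}(z_{i,s})\big). \tag{8}$$
The right side does not contain $U$. This is where the order of the two stages is used.

Given $\omega$ and $\tilde Z$, the vector $\sigma^m$ is uniform. The vector $\sigma^{m'}$ is obtained from it by reversing the signs in a set $A\subset\{\omega(m+1),\dots,\omega(m')\}$ that is independent of $\sigma^m$. Apply Definition 2.3 to the coordinates in $A$, and average over the other coordinates and $\tilde Z$. Each edge term is at most $\beta^2$ by Definition 2.2. So each distance in (8) has second moment at most $T^2\beta^2(m'-m)^{2/p}$, and the lemma applies with
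$$r(k)=2T\beta k^{1/p}.$$

Let $p=2$. We may assume $x\le1$ and $I<n$, since otherwise (5) is trivial. Take $a=\lfloor1+I\rfloor$ and $b=\min\{n,\lceil(T\beta)^{-2}\rceil\}$. The three terms of (3) are at most $2x$, $\sqrt{2I/n}+\sqrt2\,x$ and $4x\sqrt L$. Since $L\le1+\log_2(b/a)$ and $b/a\le\min\{n,4/x^2\}$, we obtain (5).

Let $p<2$. We may assume $T\beta\le1$. Take $a=1$ and $b=\min\{n,\lceil(T\beta)^{-p}\rceil\}$. Then $r(1)\le2(T\beta)^{p/2}$, and the sum in (3) is geometric:
$$\sum_{k<L}\frac{r(m_k)^2}{m_k}=4(T\beta)^2\sum_{k<L}m_k^{2/p-1}\le c_p(T\beta)^p .$$
This gives (6). ♦

## 3 Uniform bounds and classification

For points $z_1,\dots,z_{2n}$, give $\mathcal U$ the pseudometric $\max_j\sup_t|l(u,t,z_j)-l(u',t,z_j)|$. Let $N_n(\epsilon)$ be its largest covering number at radius $\epsilon$ over all choices of the points.

**Theorem 3.1.** *Fix $\epsilon\ge0$ and put $h=\log(2N_n(\epsilon))$.*

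*(i) Under the assumptions of Theorem 2.1, $E\sup_u|\Delta(u)|$ is at most $2\epsilon$ plus the right side of (5) or (6), respectively, with $I$ replaced by $h$.*

*(ii) Suppose that $\mathcal M$ has metric type 2 with constant $T$ and that the first stage has uniform stability $\beta$. Let $0<\delta<1$ and $t=\log(e/\delta)$. With probability at least $1-\delta$,*
$$\sup_u|\Delta(u)|\le2\epsilon+\sqrt{\frac{2(h+t)}n}+6\beta\,(T+\sqrt t)\sqrt{(h+t)\log_2(2n)} . \tag{9}$$

*Proof.* Choose $u_S$ and a sign $\xi$, both depending only on $S$, with $\xi\Delta(u_S)=\sup_u|\Delta(u)|$. Fix a minimal $\epsilon$-cover for the points of $\tilde Z$, depending only on $\tilde Z$, and let $U$ be a center within $\epsilon$ of $u_S$. Put $W=(\tilde Z,U,\xi)$ and multiply (7) by $\xi$. Then $D\le h$. Moreover, $S_{-\sigma}$ is independent of $S$, and replacing $u_S$ by $U$ changes each loss on $\tilde Z$ by at most $\epsilon$. Hence
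$$E\sup_u|\Delta(u)|\le2\epsilon+E\,\frac1n\sum_i\sigma_iv_i(W,\sigma). \tag{10}$$
Inequality (8) is unchanged, so (i) follows as before.

For (ii) we condition on the bad event, as in Marton (1986). Let $B$ be the event that (9) fails, and suppose that its probability is at least $\delta$. Let $Q$ be the joint law of all our variables conditioned on $B$. Since $B$ depends only on $S$, inequality (10) holds under $Q$, and $\omega,\sigma'$ remain independent and uniform. The relative entropy of $Q$ with respect to the original law is at most $\log(1/\delta)$. By the chain rule,
$$n\log2-H_Q(\sigma\mid W)\le n\log2-H_Q(\sigma\mid\tilde Z)+h\le t+h .$$

It remains to bound (8) under $Q$. Put $k=m'-m$. Under the original law, condition on $\tilde Z$, $\omega$ and the coordinates of $\sigma^m$ outside $\{\omega(m+1),\dots,\omega(m')\}$. Each distance in (8) is then a function of $2k$ independent signs. It has bounded differences $\beta$ and mean at most $T\beta\sqrt k$. By McDiarmid's inequality it is at most $\beta\sqrt k\,(T+Y)$, where $Y\ge0$ and $\Pr(Y^2>s)\le e^{-s}$. Thus
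$$E_QY^2\le\int_0^\infty\min\{1,e^{-s}/\delta\}\,ds=t .$$
Lemma 2.1 now applies under $Q$ with $r(k)=2\beta(T+\sqrt t)\sqrt k$, $a=1$ and $b=n$. Together with (10), it bounds $E_Q\sup_u|\Delta(u)|$ by the right side of (9). This contradicts the definition of $B$. ♦

We turn to classification, with $Z=X\times\{-1,1\}$ and the clipped cost
$$c_\gamma(t,y)=\min\{1,\max\{0,1-yt/\gamma\}\},\qquad0<\gamma\le1 .$$
A stable algorithm produces a score $f_S$, and a correction $u$ is then added to it. Refitting an offset is the case of constant $u$.

**Corollary 3.1.** *Suppose that replacing one example changes $f_S$ by at most $\beta$ in the supremum norm. Let $\mathcal U$ be a class of functions $X\to[-K,K]$, $K\ge1$, with pseudo-dimension at most $d\ge1$. Let $R(u)$ be the $c_\gamma$-risk of $f_S+u$, and let $t=\log(e/\delta)$. With probability at least $1-\delta$,*
$$\sup_u|R(u)-R_{emp}(u)|\le\eta:=c\Big(\frac1{\sqrt n}+\frac\beta\gamma\sqrt{t\log(en)}\Big)\sqrt{d\log\frac{enK}\gamma+t}\,.$$
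*On the same event every minimizer $\hat u$ of $R_{emp}$ satisfies $R(\hat u)\le\inf_uR(u)+2\eta$.*

*Proof.* Take $\mathcal M=\mathbb R$ with its metric divided by $\gamma$, and $\Phi_S(x,y)=f_S(x)$. The covering bound for pseudo-dimension (Anthony & Bartlett, 1999, Theorem 12.2) gives $\log N_n(1/n)\le cd\log(enK/\gamma)$. Apply (9) with $\epsilon=1/n$. The last claim follows by using the deviance bound twice. ♦

## 4 Lower bounds

The first construction shows that $\beta^{-p}$ nats suffice to overfit when stability is measured in $\ell_p$. It uses an isolated extreme feature, a device that Dewasurendra (2026) applies to the tail of a single stable algorithm.

**Theorem 4.1.** *Let $1\le p\le2$, $n\ge1$, $\beta>0$ and $d\ge3$, and put $A=\min\{1,\beta\lfloor d/3\rfloor^{1/p}\}$. There are a distribution, a first stage with uniform stability $\beta$ and finitely many values in a space $\ell_p^N$, and a loss with $\log|\mathcal U|\le d$, such that with probability at least $1/2$*
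$$\sup_u\Delta(u)\ge A/4$$
*and every minimizer $\hat u$ of $R_{emp}$ has $R(\hat u)\ge\inf_uR(u)+A/8$.*

*Proof.* Put $k=\lfloor d/3\rfloor$ and $a=\lceil3n/4\rceil$. For a binomial $(n,\frac12)$ variable $Y$ let $q_0=\Pr(Y\ge a)$ and $q_1=\Pr(Y\ge a-k)$. For $1\le y\le a$,
$$\frac{\Pr(Y=y-1)}{\Pr(Y=y)}=\frac{y}{n-y+1}\le3 .$$
Hence $q_1\le(1+3+\dots+3^k)q_0\le4^kq_0$.

Let $K=4^{k+1}$ and $M=\lceil1/(2q_1)\rceil$, and let $\mathcal P$ be uniform on $Z=\{0,1\}^{K\times M}$. Write $Y_{u,j}(S)$ for the number of examples whose $(u,j)$ entry is 1. These are independent copies of $Y$. Call $S$ *$(u,j)$-isolated* if $Y_{u,j}\ge a$ and $Y_{u,j'}<a-k$ for all $j'\ne j$. For fixed $u$, this happens for some $j$ with probability
$$Mq_0(1-q_1)^{M-1}\ge4^{-k-1}.$$
By independence, it happens for some pair $(u,j)$ with probability at least $1-1/e$.

Let $\nu_S\in\mathbb Z^Z$ be the vector of multiplicities of $S$, and define
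$$\Phi_S=2^{-1/p}\beta\,\nu_S\in\ell_p(Z).$$
This first stage has uniform stability $\beta$. Suppose that $S$ is $(u,j)$-isolated and $S'$ is $(u,j')$-isolated with $j\ne j'$. Then $Y_{u,j}(S)-Y_{u,j}(S')>k$. The samples have equal size, so $\|\nu_S-\nu_{S'}\|_1\ge2k$. Because the entries are integers,
$$\|\Phi_S-\Phi_{S'}\|_p\ge\beta k^{1/p}\ge A .$$

For fixed $u$ and $z$, set $g(u,\Phi_S,z)=A(1-z_{u,j})$ whenever $S$ is $(u,j)$-isolated. By the last inequality this is 1-Lipschitz where it is defined. McShane's extension theorem and truncation extend it to a 1-Lipschitz function $\ell_p(Z)\to[0,1]$. With $\bar z$ the entrywise complement of $z$, put
$$l(u,t,z)=\tfrac12+\tfrac12\big(g(u,t,z)-g(u,t,\bar z)\big),\qquad u=1,\dots,K .$$
Add one more element $u=0$ with constant loss $\frac12-\frac A8$. Then $\log|\mathcal U|=\log(4^{k+1}+1)\le3k\le d$.

By symmetry $R(u)=\frac12$ for every $u\ge1$. If $S$ is $(u,j)$-isolated, then
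$$R_{emp}(u)=\frac12+\frac A2\Big(1-\frac{2Y_{u,j}}n\Big)\le\frac12-\frac A4 .$$
So $\Delta(u)\ge A/4$, and the best element $u=0$ does not minimize the empirical risk. ♦

For $p=1$, each $u$ in this construction defines an algorithm whose loss has uniform stability $\beta$. The term $\beta d$ in (1) is therefore necessary for general families of stable algorithms.

The space above has very high dimension. The next result shows that for $p=2$ one dimension suffices, at the cost of a logarithm, even in the setting of Corollary 3.1. It rests on a low rank matrix that is entrywise close to the identity (see Alon, 2009), built from the polynomial designs of Nisan and Wigderson (1994).

**Theorem 4.2.** *Let $6\le d\le n$ and $\beta>0$. There are a classification problem, a score $f_S:X\to[0,1]$ with uniform stability $\beta$, a class $\mathcal U$ of corrections $X\to\{0,1\}$ with $\log|\mathcal U|\le d$, and a second stage $U$ such that, for the cost $c_1$,*
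$$E\Delta(U)\ge c\min\Big\{1,\ \frac{\beta\sqrt{d\log d}}{\log n}\Big\}.$$

*Proof.* Let $q$ be the largest prime with $q^2\log(2q)\le d$, and let $k=\lceil\log(4n)/\log q\rceil$. Bertrand's postulate gives $q\ge c\sqrt{d/\log d}$. Consequently
$$A:=\min\Big\{1,\frac{\beta q}{2k}\Big\}\ge c\min\Big\{1,\frac{\beta\sqrt{d\log d}}{\log n}\Big\}.$$

All labels equal 1. An input is a pair $(g,\theta)$, where $g$ is a uniform polynomial of degree at most $k$ over $\mathbb F_q$ and $\theta$ is an independent uniform angle. There are at least $4n$ such polynomials. Let $\kappa(g,g')$ be the fraction of points of $\mathbb F_q$ at which $g$ and $g'$ agree. Then $\kappa(g,g)=1$, while $0\le\kappa(g,g')\le k/q$ for $g\ne g'$. Define
$$\alpha_S(g)=\pi\sum_{i:\,g_i\ne g}\kappa(g,g_i),\qquad f_S(g,\theta)=\frac{1-A\cos(\theta+\alpha_S(g))}2 .$$
Replacing an example changes $\alpha_S(g)$ by at most $\pi k/q$, so it changes $f_S$ by at most $\beta$.

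For each table $w:\mathbb F_q^2\to\mathbb Z/2q\mathbb Z$, define a correction by
$$u_w(g,\theta)=0\quad\text{if}\quad\cos\Big(\theta+\frac\pi q\sum_{s\in\mathbb F_q}w(s,g(s))\Big)>0,$$
and $u_w(g,\theta)=1$ otherwise. There are $(2q)^{q^2}\le e^d$ tables. The second stage selects
$$w(s,s')=\#\{i:g_i(s)=s'\}\bmod 2q .$$
If $\nu(g)$ is the number of occurrences of $g$ in the sample, then
$$\frac\pi q\sum_sw(s,g(s))\equiv\pi\sum_i\kappa(g,g_i)=\alpha_S(g)+\pi\nu(g)\pmod{2\pi}.$$
The cost of $f_S+u_w$ at $(g,\theta)$ is therefore
$$\frac{1+A\cos(\theta+\alpha_S(g))}2\;\mathbf 1\big\{(-1)^{\nu(g)}\cos(\theta+\alpha_S(g))>0\big\}.$$
Its average over $\theta$ is $\frac14+(-1)^{\nu(g)}\frac A{2\pi}$. Neither stage uses the training angles, so we may take this average at training points as well as at test points.

A test polynomial has $\nu(g)=0$ with probability at least $3/4$. A training polynomial has $\nu(g)=1$ with probability at least $3/4$. The mean of $(-1)^{\nu(g)}$ is thus at least $\frac12$ in the first case and at most $-\frac12$ in the second. Hence $E\Delta(U)\ge A/(2\pi)$. ♦

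## 5 The critical exponent

Let $\Gamma_{\mathcal M}(n,\beta,d)$ be the supremum of $E\sup_u|\Delta(u)|$ over all distributions, all first stages into $\mathcal M$ with uniform stability $\beta$, and all losses as in Definition 2.1 with $\log|\mathcal U|\le d$. We allow the metric to be rescaled, so that $\beta$ is the product of the stability and the Lipschitz constant.

A constant first stage gives the classical bound
$$\Gamma_{\mathcal M}(n,\beta,d)\ge c\min\{1,\sqrt{d/n}\},\qquad d\ge1. \tag{11}$$
It is attained by $\lfloor d\rfloor$ equally likely inputs with fair random labels and the class of all classifiers on them. Together with Theorems 3.1 and 4.2, this makes (2) precise: for every nonzero Hilbert space $H$ and $6\le d\le n$,
$$c^{-1}\min\Big\{1,\sqrt{\frac dn}+\frac{\beta\sqrt d}{\log n}\Big\}\le\Gamma_H(n,\beta,d)\le c\Big(\sqrt{\frac dn}+\beta\sqrt{d\log n}\Big).$$

**Definition 5.1.** The space $\mathcal M$ *tolerates* the exponent $a>0$ if $\Gamma_{\mathcal M}(n,\beta,\beta^{-a})\to0$ whenever $\beta\to0$ and $\beta^{-a}/n\to0$. The *critical exponent* $a(\mathcal M)$ is the supremum of the tolerated exponents.

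A Banach space $B$ has Rademacher type $p$ if there is a constant $T_p$ with
$$\Big(E\Big\|\sum_j\tau_jx_j\Big\|^2\Big)^{1/2}\le T_p\Big(\sum_j\|x_j\|^p\Big)^{1/p}$$
for all finite families in $B$. Let $p_B\in[1,2]$ be the supremum of such $p$. We use three published results.

* (Ivanisvili, van Handel & Volberg, 2020.) For $F:\{-1,1\}^k\to B$ and $D_jF(\tau)=\frac12(F(\tau)-F(\tau^{\oplus j}))$,
$$\|F-EF\|_{L_2(B)}\le\frac\pi2\sup_\zeta\Big\|\sum_j\zeta_jD_jF\Big\|_{L_2(B)}.$$
The supremum is over i.i.d. two-valued variables $\zeta_j$ of mean 0 and variance 1, independent of $\tau$.
* (Maurey & Pisier, 1976.) An infinite dimensional $B$ contains $\ell_{p_B}^N$ with distortion at most 2, for every $N$.
* (Bourgain et al., 1986.) A metric space has no metric type greater than 1 if and only if it contains all Hamming cubes with uniformly bounded distortion.

**Theorem 5.1.**

*(i) Let $1\le p\le2$. Along any sequence of parameters with $d\ge3$, we have $\Gamma_{\ell_p}(n,\beta,d)\to0$ if and only if $d/n\to0$ and $d\beta^p\to0$.*

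*(ii) Every nonzero Banach space $B$ has $a(B)=p_B$.*

*(iii) Every metric space has $a(\mathcal M)\ge1$. Equality holds if and only if $\mathcal M$ contains all Hamming cubes with uniformly bounded distortion.*

*Proof.* We first check that Rademacher type $p$ implies metric type $p$. Symmetrization, the type inequality and Hölder's inequality give
$$E\Big\|\sum_j\zeta_jD_jF\Big\|^2\le4T_p^2\,E\Big(\sum_j|\zeta_j|^p\|D_jF\|^p\Big)^{2/p}\le4T_p^2k^{2/p-1}\sum_jE\|D_jF\|^2 .$$
The first quoted result and the triangle inequality then yield Definition 2.3.

Next, the lower bounds pass through embeddings. Suppose that the range of a first stage embeds in $\mathcal M$ with distortion $\kappa$. Scale the embedding so that it does not contract distances. The stability grows by at most a factor $\kappa$. The loss remains 1-Lipschitz on the image and extends to $\mathcal M$ by McShane's theorem and truncation.

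(i) The space $\ell_p$ has Rademacher type $p$, so sufficiency follows from Theorem 3.1(i) with $\epsilon=0$. Necessity follows from Theorem 4.1 and (11).

(ii) If $a<p_B$, then $B$ has some type $p>a$, and Theorem 3.1(i) shows that $a$ is tolerated. Now let $a>p_B$. If $B$ is infinite dimensional, embed the example of Theorem 4.1 with $p=p_B$. Since $\beta\cdot\beta^{-a/p_B}\to\infty$, its deviance stays bounded away from zero. If $B$ is finite dimensional, then $p_B=2$. Place the example of Theorem 4.2 on a line in $B$, with $d=\beta^{-a}$ and $n=\lceil d^2\rceil$. Then $\beta\sqrt d/\log n\to\infty$, so again $a$ is not tolerated.

(iii) Metric type $p$ gives $a(\mathcal M)\ge p$ by Theorem 3.1(i). Thus $a(\mathcal M)\ge1$ always, and the inequality is strict unless $\mathcal M$ contains the cubes. Suppose that it does. For $p=1$, the range of the first stage in Theorem 4.1 is a rescaled subset of a Hamming cube, as one sees by writing the multiplicities in unary. Embedding that example shows that no $a>1$ is tolerated. ♦

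Two quantitative gaps remain. In infinite dimensional Hilbert space, Theorems 3.1 and 4.1 place the stability term between $x$ and $x\sqrt{\log(e/x)}$, up to constants, where $x=\beta\sqrt d\le1$. For real valued outputs our lower bound loses a further logarithm. In $\ell_p$ with $1<p<2$ the threshold is exact, but below it we have not closed the gap between $\beta d^{1/p}$ and $\min\{\beta d,(\beta^pd)^{1/2}\}$.
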